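# Reconstruction of Poly-Periodic Networks from Blocks Shorter than the Period

Claude

*Autonomous unpublished manuscript*

***Abstract*— Networks whose links and inputs repeat with different periods are reconstructed by cutting the data into blocks and applying Wiener filtering. The prescribed block length is the least common multiple (LCM) of all the periods, which can be exponential in the number of nodes. This article determines what the algorithm returns for any other block length, given exact time-averaged statistics of a linear network with uncorrelated inputs. The returned graph lies in the kin graph enlarged by explicit cliques, and equals it for generic filters with suitable lags. The cliques are computable in polynomial time, and feedback and unmeasured nodes are allowed. Suppose that each of four or more nodes has its own period and that all are measured. A block length then adds no edge to the kin graph of any acyclic network exactly when it is a multiple of every pairwise greatest common divisor of the periods. Coprime periods, for which the LCM is largest, therefore need no blocking to avoid such edges. If feedback is allowed, the block length must be a multiple of all the periods but one.**

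## I. INTRODUCTION

Periodicity enters a network through its inputs, as with seasonal demand, and through its links, as with converters, samplers and scheduled channels. Different parts of a large system often follow different clocks.

Talukdar, Prakash, Materassi and Salapaka [1] extended the Wiener filtering method of [2] to cyclostationary processes. The data are cut into blocks of one period, and the filter then connects only parents, children and spouses. For several periods they prescribe the LCM as the block length, and later work keeps this choice [3], [4]. With $m$ distinct prime periods it is at least $2^m$. They also report a microgrid simulation in which the stationary algorithm, whose block length is one, joins sources to loads while the blocked algorithm does not.

This raises a question that appears not to have been studied: *which graph does the algorithm return for a given block length, and which lengths are long enough?*

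In this article the question is answered for linear networks in which every link and every input has its own integer period. The extra edges are governed by a resonance relation, which records how prime factors of the periods are arranged along directed walks. This gives an upper bound on the returned graph for every network (Theorem 5.1), which is attained by generic filters with suitable lags (Theorem 5.2). For acyclic networks, the block lengths that preserve the network equations are the multiples of an LCM of greatest common divisors (Theorem 5.3). All statements concern exact statistics, and no finite sample guarantee is claimed.

Section II defines resonance and Section III the class of networks. Section IV describes the Wiener filter for an arbitrary block length. Section V contains the reconstruction results and their relation to earlier work. Section VI gives examples and Section VII concludes.

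Notation:

$Z_T$: the subgroup $\{0,1/T,\dots,(T-1)/T\}$ of $\mathbb{Q}/\mathbb{Z}$
$a\mid b$: $a$ divides $b$
$M'$, $M^*$: transpose and conjugate transpose of $M$
$M_{OU}$: submatrix with rows $O$ and columns $U$
$M_{O*}$: submatrix with rows $O$ and all columns
$\iota$: the imaginary unit

## II. DEFINITIONS

Let $G=(V,A)$ be a directed graph on $m$ nodes without self-loops. Directed cycles are allowed. The elements of $A$ are called links, and the head of a link is the node it enters.

*Definition 1 (Families and Kins):* The family $F_k$ consists of $k$ and its parents, and $F_C:=\bigcup_{k\in C}F_k$. The kin graph $kin(G)$ joins two distinct nodes if they lie in a common family. The set $an(S)$ consists of $S$ and all its ancestors.

*Definition 2 (Arcs and Routes):* Each node $k$ has an *input arc* with head $k$. An *arc* is a link or an input arc, and each arc $a$ carries a positive integer period $T_a$. A *route from $u$* is a sequence of arcs $a_1,\dots,a_n$ in which $a_1$ is the input arc of $u$ and each later arc is a link leaving the head of its predecessor. Links may repeat.

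Fix a block length $d\ge1$, and let $L$ be the LCM of $d$ and all the periods. The *reduced period* of $a$ is
$$N_a:=T_a/\gcd(T_a,d).$$
Thus $N_a=1$ if and only if $T_a\mid d$. Comparing prime powers shows that $N_a$ and $N_b$ are coprime if and only if $\gcd(T_a,T_b)\mid d$.

*Definition 3 (Resonance):* Arcs $a$ and $b$ *resonate* if there are two routes from the same node, the first ending with $a$ and the second with $b$, such that

- $N_a$ shares a prime factor with the reduced period of some arc of the second route, and
- $N_b$ shares a prime factor with the reduced period of some arc of the first route.

The *resonance classes* form the finest partition of $V$ in which the heads of resonating arcs lie in the same part.

*Definition 4 ($d$-kin Graph):* The graph $kin_d(G)$ joins two distinct nodes if both lie in $F_C$ for some resonance class $C$. For $S\subseteq V$, let $G_S$ be the subgraph induced on $an(S)$. The graph $kin_d(G,S)$ joins distinct $i,j\in S$ if $kin_d(G_S)$ has a path from $i$ to $j$ with no interior node in $S$.

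Note that $kin(G)\subseteq kin_d(G)=kin_d(G,V)$, with equality when all classes are singletons. Resonance can be tested by listing $a$, $b$ and the two other arcs in Definition 3, and checking reachability and two gcds. These graphs are therefore computable in time polynomial in $m$ and in the number of digits of $d$ and the periods.

## III. PERIODIC LINEAR DYNAMIC GRAPHS

*Definition 5 (Periodic Filter):* A $T$-periodic filter is an operator $(Hx)(t)=\sum_s h(t,s)x(t-s)$ with a real kernel satisfying $h(t+T,s)=h(t,s)$ and $\sum_s|h(t,s)|<\infty$. The period need not be minimal. The covariance of a zero mean process $x$ is regarded as the operator with kernel $E[x(t)x(t-s)']$.

We use the standard harmonic representation [11], [12]. For $T\mid L$, write $h(t,s)=\sum_{\alpha\in Z_T}h_\alpha(s)e^{2\pi\iota\alpha t}$, and set $h_\alpha=0$ for other $\alpha$. For real $f$, the filter acts on the span of the sequences $e^{2\pi\iota(f+\beta)t}$, $\beta\in Z_L$, by the matrix
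$$H(f)_{\beta'\beta}=\sum_s h_{\beta'-\beta}(s)\,e^{-2\pi\iota(f+\beta)s}.\tag{1}$$
This entry vanishes unless $\beta'-\beta\in Z_T$. Products and adjoints of filters correspond to products and conjugate transposes of these matrices.

*Definition 6 (Network):* A network on $G$ with periods $(T_a)$ is a system
$$x_k=\sum_{(i,k)\in A}H_{ki}x_i+e_k,\qquad k\in V,\tag{2}$$
with the following properties.

- $H_{ki}$ is a periodic filter with the period of the link $(i,k)$.
- The inputs $e_k$ have zero mean and are mutually uncorrelated. The covariance of $e_k$ is a periodic filter with the period of the input arc of $k$.
- (Well-posedness) $I-H$ has an inverse whose entries are $L$-periodic filters.
- (Topological detectability) The matrix $\Phi_e(f)$ of the input covariance is positive definite for every $f$.

Links of period one give the time-invariant links of [1]. The covariance of $x$ has the matrix
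$$\Phi(f)=(I-H(f))^{-1}\Phi_e(f)(I-H(f))^{-*},$$
whose rows and columns are indexed by the pairs $(k,\beta)\in V\times Z_L$.

## IV. NON CAUSAL WIENER FILTERING

Let $X_k(n):=[x_k(nd),\dots,x_k(nd+d-1)]'$. This process need not be stationary. The expected sample autocovariance of $X$ converges to the average over $n$ of $E[X(n+\nu)X(n)']$. Let $\bar\Phi$ be the spectral density of this averaged autocovariance.

*Definition 7 (Returned Graph):* Let $S$ be the set of measured nodes, and let $K:=(\bar\Phi_{SS})^{-1}$. The Wiener filter estimating $X_j$ from the other measured nodes has the blocks $W_{ji}=-K_{jj}^{-1}K_{ji}$. The *returned graph* $\hat G_d(S)$ joins distinct $i,j\in S$ if $W_{ji}\not\equiv0$.

This is the algorithm of [1] run with block length $d$. For a filter $H$, define the *averaged filter* $\bar H$ by
$$\bar h(t,s):=\frac dL\sum_{n=0}^{L/d-1}h(t+nd,s).$$

*Lemma 4.1:* Up to a unitary change of basis within each node, $\bar\Phi_{SS}(e^{2\pi\iota fd})$ equals $\Phi(f)_{OO}$ with $O=S\times Z_d$. In the same basis, the blocked transfer matrix of $\bar H_{ki}$ is the $Z_d\times Z_d$ submatrix of $H_{ki}(f)$.

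*Proof:* Averaging retains exactly the terms $h_\alpha$ with $\alpha\in Z_d$. The averaged operator acts on the sequences with $y(t+d)=e^{2\pi\iota fd}y(t)$. In the coordinates $y(0),\dots,y(d-1)$ its matrix is the blocked transfer matrix. In the orthonormal basis $d^{-1/2}e^{2\pi\iota(f+\beta)t}$, $\beta\in Z_d$, its matrix is the stated submatrix of (1). Apply this to the links and to the covariance of $x$. ■

Thus a short block hides the harmonics outside $Z_d$. The next lemma eliminates them.

*Lemma 4.2:* Fix $f$, split $V\times Z_L$ into sets $O$ and $U$, and let $RR^*=\Phi_e$. Suppose that $I-H_{UU}$ is invertible, and set
$$M:=H_{OU}(I-H_{UU})^{-1},\qquad \hat H:=H_{OO}+MH_{UO},\qquad \hat R:=R_{O*}+MR_{U*}.$$
Then
$$(\Phi_{OO})^{-1}=(I-\hat H)^*(\hat R\hat R^*)^{-1}(I-\hat H).\tag{3}$$

*Proof:* Eliminating $\xi_U$ from $\xi=H\xi+Rw$ gives $(I-\hat H)\xi_O=\hat Rw$. The matrix $I-\hat H$ is a Schur complement in the invertible matrix $I-H$, so it is invertible. Take $w$ with identity covariance. ■

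By the Cayley–Hamilton theorem, $(I-H_{UU})^{-1}$ is a polynomial in $H_{UU}$. Hence $M_{yz}\ne0$ requires a nonempty walk from $z$ to $y$, along nonzero entries of $H$, that stays in $U$ until its last step.

## V. NETWORK RECONSTRUCTION

### A. The Returned Graph

The index set $V\times Z_L$ can be exponentially large. The main step is to express connectivity in it by the resonance relation on $G$.

*Definition 8 (Escape):* A *labelled route* from $(u,\beta_0)$ is a route $a_1,\dots,a_n$ from $u$, together with $\beta_1,\dots,\beta_n\in Z_L$ such that $\beta_r-\beta_{r-1}\in Z_{T_{a_r}}$. After $r$ steps it is at the pair $(\text{head of }a_r,\ \beta_r)$. It is an *escape* if $\beta_1,\dots,\beta_{n-1}\notin Z_d$ and $\beta_n\in Z_d$.

*Lemma 5.1:*

(a) Two escapes from the same pair $(u,\beta_0)$ end at nodes of the same resonance class.

(b) If $a$ and $b$ resonate, there are escapes ending with $a$ and with $b$ from a common pair $(u,\beta_0)$ with $\beta_0\notin Z_d$.

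*Proof:* Let $\pi(\beta)$ be the set of primes dividing the order of $d\beta$ in $\mathbb Q/\mathbb Z$. It is empty exactly when $\beta\in Z_d$. Since $dZ_{T_a}=Z_{N_a}$, an arc $a$ can change $d\beta$ by any element of $Z_{N_a}$ and by nothing else. In particular:

(∗) a prime can enter or leave $\pi(\beta)$ only on an arc whose reduced period it divides.

(a) If the coset $\beta_0+Z_{T_{a_1}}$ lies in $Z_d$, both escapes consist of the single arc $a_1$. Otherwise we may move $\beta_0$ within this coset and assume that $\pi(\beta_0)\neq\emptyset$.

Along an escape, every prime of $\pi(\beta_0)$ must leave. Define the *pivot* of an escape as its last arc whose reduced period is divisible by a prime of $\pi(\beta_0)$. The reduced period of one pivot is divisible by some $p\in\pi(\beta_0)$. By (∗), $p$ also divides the reduced period of an arc of the other escape, at or before its pivot. The same holds with the roles exchanged. Cutting both routes at their pivots shows that the pivots resonate.

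It remains to connect the pivot $a_{r^*}$ of an escape to its last arc $a_n$. Let $r^*\le r<n$ and $N_{a_r}>1$. Choose $p\in\pi(\beta_r)$, which is a nonempty set. By (∗), $p\mid N_{a_{r''}}$ for some $r''>r$. Since $r''>r^*$, we have $p\notin\pi(\beta_0)$. Hence $p$ entered at some step $r'\le r$, and $p\mid N_{a_{r'}}$.

The route $a_1,\dots,a_r$ contains $a_{r'}$, whose reduced period shares $p$ with $N_{a_{r''}}$. The route $a_1,\dots,a_{r''}$ contains $a_r$ itself, and $N_{a_r}>1$. So $a_r$ and $a_{r''}$ resonate. Starting from $r=r^*$ and repeating, we reach $a_n$.

(b) Take the two routes of Definition 3. If a prime $p$ divides both $N_a$ and $N_b$, choose $\beta_0$ with $d\beta_0$ of order $p$. On each route keep the label fixed until the last arc, and there set $d\beta$ to zero.

Otherwise there are primes $p\ne p'$, an arc $b'$ before the end of the second route, and an arc $a'$ before the end of the first, such that
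$$p\mid N_a,\quad p\mid N_{b'},\qquad p'\mid N_b,\quad p'\mid N_{a'}.$$
Choose $d\beta_0=\gamma+\gamma'$, with $\gamma$ of order $p$ and $\gamma'$ of order $p'$. On the first route remove $\gamma'$ at $a'$ and $\gamma$ at the last arc. On the second remove $\gamma$ at $b'$ and $\gamma'$ at the last arc. Keep the label fixed elsewhere. ■

*Theorem 5.1:* For every network on $G$, every block length $d$ and every measured set $S$,
$$\hat G_d(S)\subseteq kin_d(G,S).$$

*Proof:* First let $S=V$. Fix $f$, and take $O=V\times Z_d$ and $R=\Phi_e^{1/2}$. The block of $\Phi_e$ belonging to a node is block diagonal over the cosets of $Z_{T_a}$, where $a$ is its input arc. The same is then true of $R$. Assume for now that $I-H_{UU}$ is invertible.

A nonzero entry of $\hat R$ in row $(k,\beta)$ and column $(u,\beta_0)$ gives an escape from $(u,\beta_0)$ to $(k,\beta)$. By Lemma 5.1(a), $\hat R\hat R^*$ is block diagonal over the resonance classes. So is its inverse.

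Consider a nonzero entry of $MH_{UO}$ in a row of node $k$ and in column $(i,\beta)$. It gives a link $a=(i,v)$ and a label $\beta'\notin Z_d$ with $\beta'-\beta\in Z_{T_a}$. It also gives a nonempty walk from $(v,\beta')$ that stays in $U$ until it reaches a pair of node $k$ in $O$.

Start from $(i,\beta')$ and keep the label on the input arc. Following $a$ with label $\beta$ is an escape to $v$. Following $a$ with label $\beta'$, and then the walk, is an escape to $k$. Hence $v$ lies in the class $C$ of $k$, and $i\in F_C$.

The rows of $I-\hat H$ belonging to $C$ are therefore supported on $F_C$. By (3) and Lemma 4.1, $K_{ij}=0$ unless $i$ and $j$ lie in a common set $F_C$. If $I-H_{UU}$ is singular, apply this argument to $\lambda H$ and let $\lambda\to1$. Only finitely many values of $\lambda$ are excluded.

For general $S$, the nodes of $an(S)$ form a network by themselves. Let $K^0$ be its inverse averaged spectral density, and let $P=an(S)\setminus S$. Then $K=K^0_{SS}-K^0_{SP}(K^0_{PP})^{-1}K^0_{PS}$. Since $(K^0_{PP})^{-1}$ is a polynomial in $K^0_{PP}$, a nonzero block $K_{ij}$ requires a path as in Definition 4. ■

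No edge can be removed from this bound, even for filters with five taps.

*Theorem 5.2:* Fix $G$, the periods, $d$, and a finite set of lags that contains $0,\pm d,\pm2d$ modulo $L$. Consider the networks with $e_k=(1+B_k)w_k$, where the $w_k$ are uncorrelated white noises of unit variance, and the $H_{ki}$ and $B_k$ are filters with these lags and with the periods of their arcs. There is a nonzero polynomial in the filter coefficients such that, whenever it does not vanish,
$$\hat G_d(S)=kin_d(G,S)\quad\text{for every }S.$$

The lags may all be chosen positive, so the statement covers strictly causal links.

*Proof:* The entries of $(\Phi(0)_{OO})^{-1}$ are rational functions of the coefficients. It therefore suffices to fix $S$ and an edge $\{i,j\}$ of $kin_d(G,S)$, and to construct one network with $K_{ij}\ne0$ at $f=0$. We may assume $V=an(S)$. Let $O=S\times Z_d$ and let $U$ be its complement. At $f=0$ the matrix (1) depends on the lags only modulo $L$, so we may use the lags $0,\pm d,\pm2d$.

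*Step 1: a nonnegative network.* Let $z$ be the unit shift and $\Delta:=2-z^d-z^{-d}$. At $f=0$ its matrix is diagonal with entries $2-2\cos2\pi d\beta$. These are zero on $Z_d$ and positive elsewhere. Let $J_a$ be multiplication by the indicator of $T_a\mid t$. Its matrix has the entry $1/T_a$ whenever $\beta'-\beta\in Z_{T_a}$.

For $0<\eta\le1$ define
$$(\Delta_v^{+},\Delta_v^{-}):=\begin{cases}(\eta+\Delta,\ \Delta),&v\in S,\\ (1+\Delta,\ 1+\Delta),&v\notin S.\end{cases}$$
With $\tau=1/(30m)$, put
$$H_{kv}:=\tau\Delta_k^+J_a\Delta_v^-,\qquad B_k:=\tau\Delta_k^+J_a\Delta_k^-,$$
where $a$ is the corresponding arc in each case. In Step 3 we add the constant $\tau$ to at most two links. Even then $H$ and $B$ have norm below one on bounded sequences, and their matrices at $f=0$ have row sums below one. So the network is well-posed and detectable, and $(I-H_{UU})^{-1}=\sum_nH_{UU}^n$.

At $f=0$ the matrices $H$ and $B$ are nonnegative, and their columns in $O$ vanish. In the columns in $U$, every entry allowed by the arcs and periods is positive, and the rows in $O$ carry a factor $\eta$. With $R=I+B$, Lemma 4.2 gives
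$$\hat R\hat R^*=I+\eta^2Q,\qquad Q:=YY',\qquad \eta Y:=B_{OU}+M(I+B_{UU}).\tag{4}$$
The matrices $Y$ and $M/\eta$ are nonnegative and extend continuously to $\eta=0$, with supports independent of $\eta\in[0,1]$. An entry of $Y$ is positive exactly when a labelled route leads from its column index to its row index and stays in $U$ until the last step.

*Step 2: clusters.* Partition $S$ into *clusters*, the connected components of the graph that joins $k$ and $l$ when the block $Q_{kl}$ is nonzero. The supports above are invariant under adding an element of $Z_d$ to all labels. So if $k$ and $l$ share a cluster, each $(k,\beta)\in O$ is connected in the graph of $Q$ to some $(l,\beta')$.

For $v\in S$, let $c(v)$ be its cluster. For $v\notin S$ and $\beta\in Z_d$, column $(v,\beta)$ of $M$ is nonzero, because $v$ is an ancestor of $S$. Its support lies in the support of the same column of $Y$, and hence in one cluster. This cluster does not depend on $\beta$, and we call it $c(v)$.

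If $v\notin S$ is a parent of $k$, then $c(v)=c(k)$. If $k$ and $l$ are heads of resonating arcs, take the two escapes of Lemma 5.1(b). Continue each one, if necessary, with constant label until it first meets $S$. They give positive entries in one column of $Y$, so $c(k)=c(l)$. Thus, for each resonance class $C$, the map $c$ is constant on $C\cup(F_C\setminus S)$.

The path from $i$ to $j$ in Definition 4 runs through sets $F_{C_1},\dots,F_{C_n}$, and consecutive sets share an unmeasured node. Hence $c$ takes a single value $\Gamma$ on all these classes. Each of $i$ and $j$ either lies in $\Gamma$ or has a link to a node $k$ with $c(k)=\Gamma$. If $i$ and $j$ lie in the same cluster, we take that cluster as $\Gamma$ instead.

*Step 3: no cancellation.* If $i\notin\Gamma$, add the constant $\tau$ to one such link leaving $i$. Do the same for $j$. This leaves intact the form (4) and the properties of $Y$ and $M$ stated after it.

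If $i\in\Gamma$, column $(i,\beta)$ of $I-\hat H$ is a unit vector. If $i\notin\Gamma$, it is a unit vector minus a nonzero nonnegative vector supported on $\Gamma$. This last vector is $\tau$ times a unit vector or $\tau$ times a column of $M$. The same description applies to $j$.

The matrix $(I+\eta^2Q)^{-1}$ is block diagonal over the clusters, and $i,j$ share no cluster other than possibly $\Gamma$. So only $\Gamma$ contributes to (3), and
$$\big[(\Phi_{OO})^{-1}\big]_{(i,\beta),(j,\beta')}=\pm\,\eta^{\nu}\,y_1'(I+\eta^2Q)^{-1}y_2 .$$
Here $\nu\in\{0,1,2\}$. The vectors $y_1,y_2$ are nonnegative, nonzero, supported on $\Gamma$ and continuous in $\eta\in[0,1]$, with fixed supports.

By translation invariance, choose $\beta'$ so that both supports meet one component of the graph of $Q$. Let $n\ge 0$ be least with $y_1'Q^ny_2>0$. Then
$$y_1'(I+\eta^2Q)^{-1}y_2=(-\eta^2)^n\big(y_1'Q^ny_2+O(\eta^2)\big).$$
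The bracket has a positive limit as $\eta\to0$. The entry is therefore nonzero for small $\eta$. ■

The two theorems give a complete separation criterion. Let $S_1,S_2,S_3$ be disjoint, with union $S$. In the averaged statistics, $S_1$ and $S_2$ are Wiener orthogonal given $S_3$ when $K_{S_1S_2}\equiv0$. This holds for every network if and only if $S_3$ separates $S_1$ from $S_2$ in $kin_d(G_S)$. When all periods divide $d$, this is the usual moralization criterion [13], [14].

### B. Choice of the Block Length

From here on all nodes are measured. Call $d$ *safe* if $\hat G_d(V)\subseteq kin(G)$ for every network with the given graph and periods. By Theorems 5.1 and 5.2, $d$ is safe if and only if $kin_d(G)=kin(G)$.

Call two arcs *related* if they have different heads and lie on routes from a common node. Define
$$D(G):=\operatorname{LCM}\{\gcd(T_a,T_b):\ a,b\text{ related}\},$$
with $D(G)=1$ if no arcs are related.

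*Lemma 5.2:* All resonance classes are singletons if and only if

1. $D(G)\mid d$, and
2. no closed directed walk contains two links with different heads and with reduced periods greater than one.

*Proof:* If 1) fails, two related arcs have reduced periods with a common prime, so they resonate. If 2) fails, go around the closed walk once and then continue to one link or to the other. These two routes show that the links resonate.

Conversely, assume 1), and let $a,b$ resonate with heads $k\ne l$. The arc of the second route whose reduced period shares a prime with $N_a$ cannot be related to $a$, so its head is $k$. Hence there is a walk from $k$ to $l$ ending with $b$. Likewise there is a walk from $l$ to $k$ ending with $a$. Together they violate 2). ■

*Theorem 5.3:* Let $G$ be acyclic. The following are equivalent.

(a) $D(G)\mid d$.

(b) For every network on $G$ with the given periods,
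$$\bar\Phi=(I-\bar H)^{-1}\Psi(I-\bar H)^{-*},$$
where $\bar H$ is the blocked transfer matrix of the averaged links and $\Psi$ is block diagonal over the nodes.

These conditions imply that $d$ is safe. If $G$ is a tree directed away from a root whose input has period one, they are also necessary for safety.

*Proof:* Assume (a). By Lemma 5.2 the classes are singletons, so $d$ is safe. The matrix $H_{UU}$ is nilpotent, so Lemma 4.2 applies. In the proof of Theorem 5.1, a nonzero entry of $MH_{UO}$ gave a nonempty walk between two nodes $v,k$ of one class. This is now impossible, so $\hat H=H_{OO}$. Also $\hat R\hat R^*$ is block diagonal over the nodes. Lemma 4.1 gives (b).

If (a) fails, two arcs with heads $k\neq l$ resonate. Take the network of Step 1 above with $S=V$. At $f=0$ it has $H_{OO}=0$ and $\Phi_{OO}=I+\eta^2Q$. By Lemma 5.1(b), $Q_{kl}\ne0$, so (b) fails.

In the case of a tree, neither $k$ nor $l$ is the root, so $F_k\cup F_l$ has at least three nodes. Then $kin_d(G)$ contains a triangle, while $kin(G)$ is a tree. ■

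Statement (b) says that the averaged data obey the equations of a stationary linear dynamic graph on $G$ itself. The next corollary covers the situation in which $G$ is unknown.

*Corollary 5.1:*

1. If all links are time-invariant, every $d$ is safe, whatever the graph and the periods of the inputs.

Suppose instead that $m\ge4$ and that every arc entering node $k$ has period $T_k$. Then:

2. $d$ is safe for all acyclic graphs if and only if it is a multiple of
$$D:=\operatorname{LCM}_{k<l}\ \gcd(T_k,T_l).$$
3. $d$ is safe for all directed graphs if and only if it is a multiple of all but at most one of $T_1,\dots,T_m$.

*Proof:* 1) Resonating arcs have reduced periods greater than one, so they are input arcs. Two routes from one node contain the same input arc and no other, so the classes are singletons.

2) Sufficiency follows from $D(G)\mid D$. If $\gcd(T_k,T_l)\nmid d$, take the graph whose only links are $k\to v\to l$. Then $k$ and $l$ share a class but are not kins.

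3) If at most one $T_k$ fails to divide $d$, all resonating arcs have the same head. If both $T_k$ and $T_l$ fail, place $k$ and $l$ opposite each other on a directed cycle of length four. They share a class but are not kins. ■

For each prime, $D$ contains the second highest power occurring among the periods, whereas the LCM contains the highest. With feedback, optimizing $d$ for a given graph is hard, although testing a given $d$ is easy.

*Corollary 5.2:* Computing the least safe block length of a given directed graph with given periods is NP-hard.

*Proof:* We reduce from minimum vertex cover [17] on $n$ vertices, with $n$ large. Split $[n^3,2n^3]$ into $2n$ equal intervals. By Chebyshev's bound one of them contains $n$ primes, which can be found in polynomial time. Assign them to the vertices as $p_u$. Their ratios are at most $1+1/(2n)$, so any $r$ of them have a smaller product than any $r+1$.

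For each edge $\{u,v\}$ create a separate directed cycle of length four. Give two opposite links the periods $p_u$ and $p_v$, and give all other arcs period one. Then $d$ is safe exactly when $\{u:p_u\mid d\}$ is a vertex cover. The least safe $d$ thus yields a minimum cover. ■

The method of [1] requires integer periods. The acyclic result extends to rationally independent frequencies, for which no common period exists.

*Corollary 5.3:* Let $G$ be acyclic, and let
$$x_k(t)=\sum_{(i,k)\in A}\ \sum_{|s|\le n}h_{ki}(\alpha_kt,s)\,x_i(t-s)+\sigma_k(\alpha_kt)\,w_k(t),$$
with $w_k$ as in Theorem 5.2. Let $h_{ki}(\cdot,s)$ and $\sigma_k>0$ be continuous with period one. If $1,\alpha_1,\dots,\alpha_m$ are linearly independent over $\mathbb Q$, the stationary Wiener filter computed from the time-averaged spectral density has no edge outside $kin(G)$.

*Proof:* By acyclicity, $E[x(t)x(t-s)']=\rho_s(t\alpha,\alpha)$. Here $\rho_s$ is continuous, has period one in each coordinate of its first argument, and vanishes for $|s|>2mn$. By Weyl's equidistribution theorem its time average is $\int_{[0,1]^m}\rho_s(\theta,\alpha)\,d\theta$.

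Approximate the $\alpha_k$ by reduced fractions whose denominators are distinct primes tending to infinity. By the Chinese remainder theorem, the time averages of the approximating networks are Riemann sums converging to this integral. Their averaged spectral densities therefore converge. These densities have a common positive lower bound, since the $\sigma_k$ are bounded below and the link filters are uniformly bounded. Hence their inverses converge too. Each inverse is supported on $kin(G)$ by Theorem 5.3 with $D(G)=d=1$. ■

Safety excludes extra edges, but it does not exclude missed ones. A link whose averaged filter is zero can be invisible. For an acyclic network with node periods $T_k$, the following steps avoid this loss.

1) Compute $D$ from the periods.
2) For each $k$, block the data with length $\operatorname{LCM}\{D,T_k\}$.
3) Compute the Wiener filters from the averaged statistics.
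4) Return the union of the resulting graphs.

Every run is safe. By Theorem 5.3, in run $k$ the links entering $k$ appear unaltered. Exact cancellations between links remain possible, as they are in [1], [2]. For coprime periods the longest block is $\max_kT_k$ instead of $\prod_kT_k$.

### C. Relation to Earlier Work

The guarantees of [1], [3], [4] use a common period and time-invariant links. Theorem 5.1 contains the kin graph guarantee of [1] as the case $d=L$. Corollary 5.1(1) shows that in this model, with zero mean inputs and exact statistics, the stationary algorithm already gives the same guarantee.

Periodic links are treated in [5], which searches for the period of each node and notes that pooling different mechanisms enlarges the parent sets. They are also treated in [6], which lifts to a common period. The effect of fitting a stationary model to a periodic scalar series was studied in [9]. Basu and Subba Rao [7] define a graph from the unaveraged inverse covariance operator, and warn that stationary methods can create spurious edges. Spurious edges caused by corrupted measurements are located in [10].

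The closest graphical result is that of Saeed, Panigrahi and Uhler [8] on mixtures of static acyclic models. There a single latent variable points to every node whose mechanism changes. The present results concern dynamic second order statistics, allow feedback, and identify exactly which periodic mechanisms interact.

Several tools are borrowed. Eliminating latent variables as in Lemma 4.2, and forming a clique on a confounded set together with its parents, are standard for mixed graphs [15]. That independent fluctuations can interact through a walk visiting each of them twice is familiar from averaged Green's functions [16]. The new elements are the resonance relation, the reduction in Lemma 5.1, and the resulting exact description of the returned graph and the safe block lengths.

## VI. RESULTS

The following examples are exact. The $w_k$ are uncorrelated white noises of unit variance, and $d=1$.

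### A. Two Switches in Cascade

Consider a source $x_1$ feeding a load $x_4$ through two switches:
$$x_1=w_1,\quad x_2=(1+g_1(t))x_1+w_2,\quad x_3=x_2+w_3,\quad x_4=(1+g_2(t))x_3+w_4.$$
Let $g_1=g_2=(-1)^t$. The averaged covariance of $(x_1,x_2,x_3)$, and its averaged cross-covariance with $x_4$, are
$$\begin{bmatrix}1&1&1\\1&3&3\\1&3&4\end{bmatrix},\qquad\begin{bmatrix}2\\5\\6\end{bmatrix}.$$
The Wiener estimate is $\hat x_4=\tfrac12x_1+\tfrac12x_2+x_3$, so the source is joined to the load. This agrees with the resonance class $\{2,4\}$, whose families cover all four nodes. Edges of this kind appear in the microgrid study of [1], though the example is not a model of that simulation.

Now let $g_2$ have period three and mean zero. The cross-covariance becomes $[1,3,4]'$ and $\hat x_4=x_3$. The common period has grown from two to six, yet the spurious edges are gone.

The order of the switches also matters. On a chain with three switched links of periods $2,2,3$, in that order, the head of the third link is a class by itself. With the order $2,3,2$, all three heads lie in one class.

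### B. Coprime Switches in a Loop

For $0<\epsilon<1$ let
$$x_1=\epsilon g_1x_4+w_1,\quad x_2=\epsilon g_2x_1+w_2,\quad x_3=\epsilon x_2+w_3,\quad x_4=\epsilon x_3+w_4.$$
Here $g_1=(-1)^t$, and $g_2$ cycles through $1,-1,0$. Changing the signs of $g_1,g_2,x_1,w_1$ preserves the averaged statistics. So $x_1$ is uncorrelated on average with the other nodes, and both switched links are missed.

Put $g=g_1g_2$ and $y=\epsilon w_3+w_4=x_4-\epsilon^2x_2$. Then
$$x_2=\frac{\epsilon^2gy+\epsilon g_2w_1+w_2}{1-\epsilon^4g}.$$
The averaged projection of $x_2$ on $w_3,w_4$ is $cy$, where $c=2\epsilon^6/(3(1-\epsilon^8))$. The variables
$$\xi=(1+c\epsilon^2)x_2-cx_4,\qquad x_3-\epsilon x_2,\qquad x_4-\epsilon x_3$$
are therefore uncorrelated on average. If $v_\xi$ is the averaged variance of $\xi$, then
$$K_{24}=-c(1+c\epsilon^2)/v_\xi\ne0.$$
Nodes 2 and 4 are not kins. They are joined because both lie in the families of the resonance class $\{1,2\}$.

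## VII. CONCLUSIONS

For linear networks with periodic links and uncorrelated cyclostationary inputs, the graph returned by Wiener filtering from exact averaged statistics has been determined for every block length and every set of measured nodes. It is contained in the $d$-kin graph of Definition 4, and equals it for generic filters with the lags of Theorem 5.2. When all nodes are measured, time-invariant links need no blocking to avoid edges outside the kin graph. Acyclic networks need only the factors that their periods share. With feedback, all the node periods but one can be necessary. The amount of data needed to estimate the averaged statistics has not been addressed.
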